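# Probability Times Gap: Bounded RTDP keeps pace with value iteration, and no other continuous sampling rule does

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded RTDP simulates trajectories on which each outcome is drawn in proportion to its probability times the gap between its upper and lower bounds. This rule was proposed as a heuristic. We ask whether it is the right one, and show that it is. On every stochastic shortest path problem with $n$ states, Bounded RTDP shrinks the gap from $\Delta$ to $\alpha$ in $O(n\log(\Delta/\alpha))$ trials, whatever the horizon, costs and probabilities. It uses $O(nk\log(\Delta/\alpha))$ backups, where $k$ is the number of sweeps in which value iteration halves its error, and no order of backups does better in the worst case. Without self-loops, and with long enough trials, its number of simulated steps is asymptotically at most the number of backups of value iteration. This guarantee characterizes the rule: every other continuous way of sampling from probabilities and relative gaps is slower than value iteration on some Markov chains.

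## 1. Introduction

This paper is about one line of Bounded RTDP (BRTDP), the planner of McMahan, Likhachev and Gordon (2005). Like RTDP (Barto et al., 1995), BRTDP performs Bellman backups along trials simulated from the start state. It stores an upper and a lower bound on the value of each state, and we call their difference the gap, $h$. After choosing action $a$ in state $x$, it moves to $y$ with probability proportional to $P^a_{xy}h(y)$.

Why this product? The aim is to favor states that are both likely and uncertain, but the square root of the gap would do that too. So would its square, or a deterministic move to the outcome with the largest product. We know of no result that singles out BRTDP's choice, or that gives a convergence rate for it. McMahan et al. outline a proof of eventual convergence. Brázdil et al. (2024) prove convergence for a family of BRTDP variants used in verification, and describe the rate of such asynchronous schemes as unknown.

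Rates are known for related planners. Those for Labeled RTDP (Bonet & Geffner, 2003) and a thresholded RTDP (Strehl et al., 2006) are polynomial in the inverse accuracy. Efroni et al. (2019) show that on problems with horizon $H$, RTDP follows a policy that is more than $\alpha$ from optimal in only $\tilde O(nH^2/\alpha)$ trials. Leclère (2026) proves counterparts for stochastic dual dynamic programming. The closest bound that is polylogarithmic in $1/\alpha$ comes from HSVI (Smith & Simmons, 2004), whose outcome rule depends on the depth and on a known discount factor $\gamma$. On a finite MDP, their termination argument yields $O(nH_\alpha)$ trials and $O(nH_\alpha^2)$ backups, where $H_\alpha=\lceil\log_{1/\gamma}(\Delta/\alpha)\rceil$.

We show that BRTDP needs only $O(n\log(\Delta/\alpha))$ trials, and only $O(nH_\alpha)$ backups on discounted problems. The analysis needs no discounting and allows improper policies and zero costs. In general the horizon is replaced by the halving time of value iteration on the same problem (Theorem 4). We then find the leading constant, which is one when there are no self-loops (Theorem 5). Finally we prove a converse: a rule that departs from probability times gap, even slightly, loses this guarantee (Theorem 7 and Corollary 8).

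The upper bounds come from a single estimate. The likelihood ratio between BRTDP's simulation and an unbiased one telescopes over the whole run, so it stays bounded however long the run lasts. An unbiased simulation would soon reach the goal, while BRTDP's never does. Hence the run must be short.

Two ingredients are borrowed. Efroni et al. charge progress to monotone changes in the stored values, and our accounting is a multiplicative version of theirs. Tilting transitions by a current estimate is the idea behind adaptive importance sampling (Kollman et al., 1999; Ahamed et al., 2006), where it is used to reduce the variance of Monte Carlo estimates.

## 2. Basic Results

A problem has a finite state set $S$, a finite action set, transition probabilities $P^a_{xy}$, costs $c\ge0$, a start state $\mathsf s$, and a cost-free absorbing goal $\mathsf g$. Let $n=|S|-1$. Value functions vanish at $\mathsf g$, the function $\mathbf 1$ is the indicator of $S\setminus\{\mathsf g\}$, and $\|\cdot\|$ is the max norm. We write
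$$P^av(x)=\sum_yP^a_{xy}v(y),\qquad Q_v(x,a)=c(x,a)+P^av(x),\qquad \mathcal Tv(x)=\min_aQ_v(x,a).$$
We assume that some stationary policy is proper, meaning that it reaches $\mathsf g$ almost surely from every state, and that each improper one has infinite cost from some state. Then the optimal value function $v^\star$ is the unique fixed point of $\mathcal T$, and $\mathcal T^jv\to v^\star$ for every $v$ (Bertsekas & Tsitsiklis, 1991). Let $\operatorname{adv}(x,a)=Q_{v^\star}(x,a)-v^\star(x)\ge0$.

A backup at $x$ replaces $v(x)$ by $\mathcal Tv(x)$. BRTDP starts from monotone bounds, $v_\ell^0\le\mathcal Tv_\ell^0$ and $v_u^0\ge\mathcal Tv_u^0$. If $v\le\mathcal Tv$ and a backup turns $v$ into $v'$, then $v\le v'\le\mathcal Tv\le\mathcal Tv'$, and likewise with the inequalities reversed. So $v_\ell$ never decreases, $v_u$ never increases, and $v_\ell\le v^\star\le v_u$ throughout. We put $h=v_u-v_\ell$ and $\Delta=\|v_u^0-v_\ell^0\|$.

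Algorithm 1 restates BRTDP as a sequence of *steps*. Ties may be broken by any function of the history. We assume $\tau\ge4$ throughout; McMahan et al. used values from 10 to 100.

```
x ← s;  traj ← empty stack
repeat                                  // each pass is one step
    push x on traj
    a ← an action minimizing Q_{v_ℓ}(x, ·)
    back up v_ℓ and v_u at x;  halt if h(s) = 0
    B ← Σ_y P^a_xy h(y)
    if B < h(s)/τ then                  // terminal step: the trial ends
        empty traj, backing up v_ℓ and v_u at each popped state
        x ← s
    else
        x ← y, drawn with probability P^a_xy h(y)/B
```
*Algorithm 1: BRTDP, run without a target accuracy.*

For $0<\alpha<\Delta$, let $T_\alpha$ be the number of steps whose first backup leaves $h(\mathsf s)>\alpha$. Accuracy $\alpha$ is reached by step $T_\alpha+1$.[^1] Including the reverse passes, each bound has then been backed up at most $2T_\alpha+1$ times. Let $n_\alpha\le n$ be the number of distinct states visited in the first $T_\alpha$ steps, and let
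$$\Lambda=\ln(\tau\Delta/\alpha),\qquad \sigma=\begin{cases}1&\text{if }P^a_{xx}=0\text{ for all }a\text{ and all }x\ne\mathsf g,\\2&\text{otherwise.}\end{cases}$$

[^1]: The published pseudocode tests $h(\mathsf s)\le\alpha$ only between trials. The test belongs after every backup, because the stopping threshold shrinks with $h(\mathsf s)$. If $\mathsf s$ returns to itself with probability $1/2$ and otherwise reaches the goal, the first trial never ends.

Our yardstick is value iteration on the same problem. Fix $V>0$ with $V\ge\|v^\star-v_\ell^0\|$, and let $\varepsilon_j=(v^\star-\mathcal T^j(v^\star-V\mathbf 1))/V$. Then $\varepsilon_0=\mathbf 1$ and
$$\varepsilon_{j+1}(x)=\max_a\big[P^a\varepsilon_j(x)-\operatorname{adv}(x,a)/V\big].\tag{1}$$
We have $0\le\varepsilon_j\le1$ and $\varepsilon_j\to0$. The *halving time* $k$ is the least $j$ with $\|\varepsilon_j\|\le1/2$. For example, $k\le H$ on a problem with horizon $H$. If every action reaches the goal with probability at least $1-\gamma$, which is the discounted case, then $k\le\lceil\log_{1/\gamma}2\rceil$.

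The map $F$ taking $\varepsilon_j$ to $\varepsilon_{j+1}$ is monotone and satisfies $F(bf)\le bF(f)$ for $0\le b\le1$. Hence $\|\varepsilon_{i+j}\|\le\|\varepsilon_i\|\,\|\varepsilon_j\|$, and the *rate* $\rho=\lim_j\|\varepsilon_j\|^{1/j}<1$ exists. If $\rho>0$, then as $\alpha\to0$ value iteration from $v^\star-V\mathbf 1$ reaches accuracy $\alpha$ after
$$(1+o(1))\,\frac{n\ln(1/\alpha)}{\ln(1/\rho)}\tag{2}$$
backups.

Our examples will be *chains*: problems with one action and unit costs, in which any probability not mentioned goes to the goal. On a chain, $\varepsilon_j=P^j\mathbf 1$ and a backup sets $h(x)\leftarrow Ph(x)$. Any initial gap $h^0\ge0$ with $Ph^0\le h^0$ is realized by the monotone bounds $v^\star$ and $v^\star+h^0$.

## 3. Bounding the Total Bias

Let $x_t$, $a_t$ and $B_t$ be the state, action and normalizer of step $t$. Let $h_t$ be the gap when the step begins and $h_t'$ the gap after its first backup. Thus $h_{t+1}\le h_t'$, with equality if the step is not terminal. Let $N_t$ count the terminal steps before step $t$. The likelihood ratio of the draws so far, relative to draws from $P$, is
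$$R_t=\prod_{i<t,\ i\text{ not terminal}}\frac{h_{i+1}(x_{i+1})}{B_i}.$$
Fix $\alpha$, put $\theta=\alpha/\tau$, and let a bar denote the maximum with $\theta$.

**Lemma 1** *At every step $t\le T_\alpha$, we have $h_t(x_t)/\bar B_t\le\big(\bar h_t(x_t)/\bar h_t'(x_t)\big)^\sigma$.*

**Proof:** Drop the index $t$. Since $a$ is greedy for $v_\ell$, the bounds before the backup satisfy
$$h'(x)\le Q_{v_u}(x,a)-Q_{v_\ell}(x,a)=P^ah(x).$$
If $P^a_{xx}=0$, the right side equals $B$, so $\bar h'(x)\le\bar B$. The same inequality is immediate if $h'(x)\le\theta$. In both cases the claim holds with exponent 1, and therefore with exponent $\sigma$.

In the remaining case $\sigma=2$ and $h'(x)>\theta$. Let $b=h'(x)/h(x)\le1$. Then $h'\ge bh$ at every state, so $B\ge bP^ah(x)\ge bh'(x)=b^2h(x)$. □

**Theorem 2** *On every run, and for every $t\le T_\alpha$,*
$$R_t\,\tau^{N_t}\le(\tau\Delta/\alpha)^{\sigma n_\alpha}.$$

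**Proof:** The left side has one factor for each step $i<t$. If $i$ is not terminal, then $B_i\ge h_i'(\mathsf s)/\tau>\theta$, so its factor is $h_{i+1}(x_{i+1})/\bar B_i$.

If $i$ is terminal, let $j$ be the first step of its trial, so that $x_j=\mathsf s$. Both $B_i$ and $\theta$ are less than $h_j(\mathsf s)/\tau$. The factor $\tau$ is therefore at most $h_j(x_j)/\bar B_i$.

These numerators contain each $h_j(x_j)$ with $j\le t$ exactly once, except for the first step of the trial containing $t$. The missing term exceeds $\theta$. Hence
$$R_t\tau^{N_t}\le\frac{h_t(x_t)}{\theta}\prod_{i<t}\frac{h_i(x_i)}{\bar B_i}\le\left(\frac{\bar h_t(x_t)}{\theta}\prod_{i<t}\frac{\bar h_i(x_i)}{\bar h_i'(x_i)}\right)^{\sigma}$$
by Lemma 1. Group the factors in parentheses by state. Because gaps never increase, those belonging to one state telescope to at most $\Delta/\theta$. □

This estimate lets us reason about BRTDP as though its outcomes were drawn from $P$. Let $Z_t>0$ be a function of $x_1,\dots,x_t$, and write $Z_{t+1}[y]$ for the value of $Z_{t+1}$ when $x_{t+1}=y$. Call $Z$ a *test process* if $Z_{t+1}\le Z_t$ at terminal steps and, at all other steps,
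$$\sum_{y:\ h_t'(y)>0}P^{a_t}_{x_ty}\,Z_{t+1}[y]\le Z_t .$$

**Lemma 3** *Let $Z$ be a test process. With probability at least $1-\delta$, for all $\alpha$ and all $t\le T_\alpha$,*
$$\ln Z_t+N_t\ln\tau\le\sigma n_\alpha\Lambda+\ln(Z_1/\delta).$$

**Proof:** The factor $h_t'(y)/B_t$ in the sampling probability cancels the new factor of $R_{t+1}$. So $Z_t/R_t$, frozen if the run halts, is a nonnegative supermartingale. By Ville's inequality (Ville, 1939), such a process ever exceeds $1/\delta$ times its initial value with probability at most $\delta$. Outside this event $Z_t\le Z_1R_t/\delta$ for all $t$, and we apply Theorem 2. □

## 4. Convergence Rates for Bounded RTDP

Each rate now follows from a choice of test process. The main obstacle is that BRTDP acts greedily on $v_\ell$, so its policy keeps changing and may be improper. We handle this by letting improvements in $v_\ell$ pay for suboptimal actions.

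Let $e_t=(v^\star-v_\ell)/V$ at the beginning of step $t$, and let $e_t'$ be the same quantity after the first backup of the step. These functions lie in $[0,1]$ and never increase. Since $a_t$ is greedy,
$$e_t'(x_t)=P^{a_t}e_t(x_t)-\operatorname{adv}(x_t,a_t)/V.\tag{3}$$

**Theorem 4** *On every problem, each of the following holds with probability at least $1-\delta$, simultaneously for all $\alpha$.*

*(a) The number of trials begun before accuracy $\alpha$ is reached is at most $2+\big(\sigma n_\alpha\Lambda+\ln(1/\delta)\big)/\ln\tau$.*

*(b) $T_\alpha\le1+6k\big(\sigma n_\alpha\Lambda+2n_\alpha+\ln(3/\delta)\big)$.*

**Proof:** For (a), apply Lemma 3 with $Z_t=1$, and note that at most $N_t+2$ trials have begun by step $t+1$.

For (b), let $\psi=\frac1k\sum_{j<k}\varepsilon_j$, which takes values in $[0,1]$. By (1), for every $x\ne\mathsf g$ and every $a$,
$$P^a\psi(x)-\frac{\operatorname{adv}(x,a)}V\le\frac1k\sum_{j=1}^k\varepsilon_j(x)\le\psi(x)-\frac1{2k}.\tag{4}$$
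Let $d_t=e_t(x_t)-e_t'(x_t)\ge0$. Since $e_t'\ge e_t-d_t$ at every state, (3) gives
$$P^{a_t}e_t'(x_t)\ge e_t(x_t)-2d_t+\operatorname{adv}(x_t,a_t)/V.\tag{5}$$
Put $\phi_t=2+\psi-e_t$, which takes values in $[1,3]$. At a non-terminal step $e_{t+1}=e_t'$. Subtracting (5) from (4) cancels the advantage and gives
$$P^{a_t}\phi_{t+1}(x_t)\le\phi_t(x_t)+2d_t-\frac1{2k}\le\phi_t(x_t)\exp\Big(2d_t-\frac1{6k}\Big).$$
It follows that
$$Z_t=\phi_t(x_t)\,4^{-N_t}\exp\Big(\frac{t-1}{6k}-2\sum_{i<t}d_i\Big)$$
satisfies the test condition at non-terminal steps. At a terminal step, $Z_{t+1}/Z_t\le\frac34\exp(1/6)<1$. So $Z$ is a test process with $Z_1\le3$.

Each state contributes at most 1 to $\sum_id_i$. For $t\le T_\alpha$ we therefore have $\ln Z_t\ge(t-1)/(6k)-2n_\alpha-N_t\ln4$. Lemma 3 and $\tau\ge4$ complete the proof. □

To find the leading constant we use a more precise test process. For $0<r<1$, an *$(r,C)$-certificate* is a function $\chi$ with $\mathbf 1\le\chi\le C\mathbf 1$ and $P^a\chi\le r\chi$ for all $a$. It guarantees that $j$ sweeps of value iteration multiply the error by at most $Cr^j$. A discounted problem has the $(\gamma,1)$-certificate $\mathbf 1$. A problem with an improper policy has no certificate, but part (b) below still applies to it.

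**Theorem 5** *(a) Suppose there is an $(r,C)$-certificate and $\tau\ge C/r$. With probability at least $1-\delta$, for all $\alpha$,*
$$T_\alpha\le1+\frac{\sigma n_\alpha\Lambda+\ln(C/\delta)}{\ln(1/r)}.$$
*(b) On every problem, for each $r\in(\rho,1)$ and all sufficiently large $\tau$, almost surely*
$$\limsup_{\alpha\to0}\frac{T_\alpha}{\ln(1/\alpha)}\le\frac{\sigma n}{\ln(1/r)}.$$

When $\sigma=1$, the bound in (b) approaches the count (2) for value iteration as $r$ decreases to $\rho$.

**Proof:** Take any $\chi$ with $\mathbf 1\le\chi\le C\mathbf 1$, and let $N_t'$ count the steps $i<t$ at which $P^{a_i}\chi(x_i)>r\chi(x_i)$. Define
$$Z_t=\chi(x_t)\,r^{-(t-1)}\,(r/C)^{N_t+N_t'}.$$
At a step counted by neither $N$ nor $N'$, the test condition follows from $P^{a_t}\chi(x_t)\le r\chi(x_t)$. At any other step $Z_{t+1}\le Z_t$, because $\chi(x_{t+1})\le C\chi(x_t)$. So $Z$ is a test process. If $\tau\ge C/r$, Lemma 3 shows that with probability at least $1-\delta$, for all $\alpha$ and $t\le T_\alpha$,
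$$(t-1)\ln(1/r)\le\sigma n_\alpha\Lambda+\ln(C/\delta)+N_t'\ln(C/r).\tag{6}$$
For a certificate $N_t'=0$, which proves (a).

For (b), take $\chi=\sum_jr^{-j}\varepsilon_j$, which converges since $r>\rho$, and let $C=\|\chi\|$. By (1), $P^a\chi(x)\le r\chi(x)$ whenever $\operatorname{adv}(x,a)=0$. Since $\delta$ is arbitrary in (6), it suffices to show that almost surely only finitely many steps use a suboptimal action.

Assume the run does not halt. By Theorem 4(b), $h(\mathsf s)\to0$ almost surely. Let $e_\infty$ and $h_\infty\ge Ve_\infty$ be the limits of $e_t$ and $h_t$, and let $U$ be the set of states at which infinitely many steps are taken.

Suppose the pair $(x,a)$ is used infinitely often, and let $y$ satisfy $P^a_{xy}e_\infty(y)>0$. At each use, $B\ge P^a_{xy}h_\infty(y)>0$, so only finitely many uses are terminal. Each of the others draws $y$ with conditional probability at least $P^a_{xy}h_\infty(y)/\Delta$. By Lévy's form of the Borel–Cantelli lemma (Williams, 1991), adapted events almost surely occur infinitely often when their conditional probabilities have infinite sum. Hence $y\in U$.

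Let $f$ equal $e_\infty$ on $U$ and zero elsewhere. Taking limits in (3), we obtain
$$f(x)=P^af(x)-\operatorname{adv}(x,a)/V\tag{7}$$
for every pair used infinitely often. Each $x\in U$ belongs to such a pair. Comparing (7) with (1), induction gives $f\le\varepsilon_j$ for all $j$, so $f=0$. Then (7) says that $\operatorname{adv}(x,a)=0$. □

## 5. Initialization and Tightness

The initial upper bound enters our estimates only through $\ln\Delta$, since the halving time depends on the problem and the lower bound alone. This helps to explain the good results McMahan et al. report with $v_u^0=10^6$. Such a bound need not be monotone, but their transformation makes it so: add at each state $x$ an action that reaches the goal at cost $v_u^0(x)$. The new action contributes a nonpositive term to the maximum in (1), so $k$ and $\rho$ do not change.

No order of Bellman backups improves on Theorem 4(b) by more than a constant factor in the worst case, for fixed $\tau$. Take a chain with $n=2M+1$ states, each of which moves with probability $\gamma\ge1/2$ to a uniformly chosen other state. Start all gaps at $\Delta$.

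Suppose all gaps are at least $b$ at some moment. During the next $M$ backups, at least half the non-goal successors of any state remain untouched. By induction, all gaps stay at least the solution $b'$ of $b'=\gamma(b+b')/2$, and $b'=\gamma b/(2-\gamma)\ge\gamma^2b$. So after $t$ backups in any order, $h(\mathsf s)\ge\Delta\gamma^{2\lceil t/M\rceil}$. Since $k=\lceil\log_{1/\gamma}2\rceil$, reaching a small $\alpha$ takes $\Omega(nk\ln(\Delta/\alpha))$ backups.

The bound on trials is also tight. Let $\mathsf s$ move to one of $2M$ leaves uniformly, let each leaf return to $\mathsf s$ with probability $1/(2\tau)$, and start all gaps at $\Delta$. Every trial ends at its first leaf. If all leaves have gap at least $b$, then $h(\mathsf s)\ge b/2$ during the next $M$ trials, and afterwards all leaves have gap at least $b/(4\tau)$. Hence $\Omega(n\log_\tau(\Delta/\alpha))$ trials are needed for small $\alpha$.

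## 6. Other Sampling Rules

We now change only the draw in Algorithm 1. A *sampling rule* receives the probabilities $p=(p_1,\dots,p_d)$ and gaps $z=(z_1,\dots,z_d)$ of the outcomes for which both are positive, and returns a distribution on these outcomes. We require that it treat the outcomes symmetrically and be unchanged when $z$ is multiplied by a positive constant. In other words, it ignores the names of states and the unit of cost. BRTDP's rule is proportional to $p_iz_i$.

### 6.1. Greedy Rules and Powers of the Gap

The obvious deterministic rules can fail to converge. Let $\mathsf s$ move to $u$ with probability $0.9$ and to $y$ with probability $0.1$, let $u$ return to $\mathsf s$, and let $y$ go to the goal. Start with gap 1 at $\mathsf s$ and $u$, and gap $1/2$ at $y$. Until $y$ is backed up, the other two gaps exceed $1/2$. So a rule that maximizes either $z_i$ or $p_iz_i$ never visits $y$.

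Among the rules proportional to $p_iz_i^\beta$, BRTDP's exponent $\beta=1$ is the boundary between polynomial and logarithmic dependence on the accuracy.

**Theorem 6** *(a) For $\beta\ge1$, Theorem 4 holds with $\beta\sigma$ in place of $\sigma$.*

*(b) For $0\le\beta<1$, $n\ge3$ and $\alpha\le1/8$, there is a chain with $k\le2$ and $\Delta=1$ on which $\mathbb E\,T_\alpha\ge(n-2)/(16\alpha^{1-\beta})$.*

**Proof:** (a) Jensen's inequality gives $\sum_yP^a_{xy}h(y)^\beta\ge B^\beta$, so the likelihood ratio of this rule is at most $R_t^\beta$. The proof of Theorem 2 did not use the law of the draws. Lemma 3 therefore holds with $\beta\sigma$ in place of $\sigma$, and the test processes are unchanged.

(b) Let $M=n-2$. The start state moves to each of $M$ leaves with probability $4\alpha/M$, and to a state $u$ with probability $1/2$. Leaves go to the goal, and $u$ returns to $\mathsf s$ with probability $1/2$. All gaps start at 1. Since $\|P^2\mathbf 1\|\le1/2$, we have $k\le2$.

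While at least half the leaves are unvisited, $h(\mathsf s)\ge2\alpha$ and $h(u)\ge\alpha$. A step at $\mathsf s$ then draws a leaf with probability at most $4\alpha/(\alpha^\beta/2)=8\alpha^{1-\beta}$. At least $M/2$ such draws are needed. □

### 6.2. Uniqueness

Theorem 6 leaves many rules within a constant factor of value iteration. The leading constant separates BRTDP's rule from the rest.

Say that a rule *keeps pace with value iteration* if the following holds for every $C\ge1$, $\tau\ge4C$ and $\epsilon>0$, once $\Delta/\alpha$ exceeds a threshold depending only on $C$, $\tau$ and $\epsilon$. On every chain without self-loops that has an $(r,C)$-certificate with $r\ge1/2$, with probability at least $1/2$,
$$T_\alpha\le(1+\epsilon)W,\qquad\text{where } W=\frac{n\ln(\Delta/\alpha)}{\ln(1/r)}.$$

The number of backups of value iteration obeys this bound, since $\lceil\log_{1/r}(C\Delta/\alpha)\rceil$ sweeps suffice. BRTDP's rule keeps pace, since Theorem 5(a) with $\delta=1/2$ gives $T_\alpha\le n\ln(4C\tau\Delta/\alpha)/\ln(1/r)$.

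No rule achieves a constant below one. On a directed $n$-cycle that leaks probability $1/2$ at $\mathsf s$, every rule takes $n(n-1)$ steps per halving of the gap, while $W$ allows $n^2$.

**Theorem 7** *Suppose a sampling rule differs from BRTDP's at some $(p,z)$, and its probabilities at $(p,z')$ are bounded away from zero for $z'$ near $z$. Then it does not keep pace with value iteration.*

The rule must give some outcome less weight than BRTDP does. We put a long detour behind that outcome. New values travel back along the detour by only one state per visit, so the rule loses more time waiting for them than it saves by avoiding the detour. The initial gaps are arranged so that the rule is shown exactly $(p,z)$, up to scale, at almost every choice.

**Proof:** *Constants.* Scale $z$ so that $\sum_ip_iz_i=1$. Number the outcomes so that the rule gives outcome 1 a probability $q$ with $0<q<q^\star=p_1z_1$. Choose $\kappa>0$, and $\eta<1$ close enough to 1, so that:

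- (i) every outcome has probability at least $\kappa$ at $(p,z')$ whenever $\eta^2z\le z'\le z/\eta$;
- (ii) $e^{q\xi}(1-q^\star+q^\star e^{-\xi})<1$ whenever $0<\xi\le\ln(1/\eta)$.

Condition (ii) can be met because its left side has value 1 and derivative $q-q^\star<0$ at $\xi=0$. Choose an integer $\lambda\ge2$ with $\eta^\lambda z_i\le1$ for all $i$. Set $w_1=\eta^{\lambda+1}z_1$, and $w_i=\eta^\lambda z_i$ for $i\ge2$. Let $w=\min_iw_i$.

*The chain.* For a large integer $m$, put $L=\lambda m$ and $L'=\lceil qm\rceil$. There is a deterministic path $u_1\to\dots\to u_L\to\mathsf s$. The start state moves to $y_i$ with probability $p_i$. For $i\ge2$, state $y_i$ moves to $u_1$ with probability $w_i$. State $y_1$ is the first of $L'$ states on a path into $u_1$, which we call the *detour*. The first transition of the detour has probability $w_1$, and the others have probability 1. Thus $n=L+L'+d$.

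For $j\le0$ define $f_j=\eta^{\lceil j/m\rceil}$. The initial gaps are $f_0=1$ at $\mathsf s$, $f_{i-L}$ at $u_i$, $w_if_{-L}$ at $y_i$, and $f_{-L}$ on the rest of the detour. They satisfy $Ph^0\le h^0$. At $\mathsf s$ this reads $1-q^\star+\eta q^\star\le1$, and elsewhere it holds because $f_j$ is nonincreasing. Also $\Delta=\eta^{-\lambda}$.

*A certificate.* Define
$$\Gamma(b)=\eta^\lambda e^{\lambda b}\big(1-q^\star+q^\star\eta\,e^{qb}\big),\qquad\mu=\frac{\lambda+q}{\lambda+q^2}\ln\frac1\eta,\qquad\xi=\frac{\lambda(1-q)}{\lambda+q^2}\ln\frac1\eta .$$
Then $\eta^\lambda e^{\lambda\mu}=e^{q\xi}$ and $\eta e^{q\mu}=e^{-\xi}$, so $\Gamma(\mu)<1$ by (ii). Fix $\mu'>\mu$ with $\Gamma(\mu')<1$, and let $r=e^{-\mu'/m}$.

Set $\chi(\mathsf s)=1$ and $\chi(\mathsf g)=0$. Working backward from $u_L$, set $\chi(x)=P\chi(x)/r$ at the other states. As $m\to\infty$, we have $P\chi(\mathsf s)\to\Gamma(\mu')<1$ and $r\to1$. So for large $m$, $P\chi\le r\chi$ and $r\ge1/2$. Off the goal, $w\le\chi\le e^{(\lambda+1)\mu'}$. Hence $\chi/w$ is an $(r,C)$-certificate with $C=e^{(\lambda+1)\mu'}/w$, which does not depend on $m$. Fix any $\tau\ge4C$.

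*The run.* Lap $j\ge1$ begins with the $j$th step at $\mathsf s$. Let $f_j$ be the gap assigned to $\mathsf s$ at that step. The whole sequence $(f_j)$ is nonincreasing.

Traversing a path shifts its stored gaps back by one state, so $u_1$ holds $f_{j-L}$ when lap $j$ begins. For $i\ge2$, let $t_i(j)$ be the most recent lap before $j$ that chose $y_i$. Let $t_1(j)$ be the $L'$th most recent lap before $j$ that took the detour. Put $t_i(j)=0$ if there is no such lap. When lap $j$ begins,
$$h(y_i)=w_i\,f_{t_i(j)-L}\qquad\text{for all }i.\tag{8}$$
Every normalizer during lap $j$ has the form $f_{j'}$ or $w_if_{j'}$ with $j'\le j$. It is therefore at least $w\,h(\mathsf s)\ge h(\mathsf s)/\tau$. So the first trial never ends, and this description holds throughout.

Phase $\nu$ consists of the indices $(\nu-1)m<j\le\nu m$. Call a lap of phase $\nu\ge1$ *regular* if it begins with $h(y_i)=\eta^\nu z_i$ for all $i$. A regular lap has $f_j=\eta^\nu$ and takes the detour with probability $q$.

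Fix a number of phases $J$, and let $\omega=\lceil m^{2/3}\rceil$. Consider the event that, for each $i$ and each interval of laps within $[1,Jm]$, the number of choices of $y_i$ is within $\omega$ of the sum of their conditional probabilities. By the Azuma–Hoeffding inequality, a sum of at most $Jm$ martingale differences bounded by 1 exceeds $\omega$ in absolute value with probability at most $2\exp(-\omega^2/(2Jm))$. A union bound shows that the event has probability tending to 1 as $m\to\infty$. We assume it from now on.

Let $G=\lceil5/\kappa\rceil$, and fix an integer $K>(G+3)/q$. For $\nu\ge1$, let $I_\nu$ be phase $\nu$ without its first and last $K^\nu\omega$ laps. For $\nu\le0$, let $I_\nu$ be the whole phase. Take $m$ large enough that $I_J$ is nonempty.

*Claim: every lap in $I_1,\dots,I_J$ is regular.* We use induction on $\nu$, so we may assume $f_j=\eta^{\nu'}$ on $I_{\nu'}$ for all $\nu'<\nu$. The trimmed margins grow with $\nu$. Hence $I_{\nu-1}-L\subseteq I_{\nu-1-\lambda}$ and $I_{\nu-1}+m-L\subseteq I_{\nu-\lambda}$. By (8), a lap $j$ of phase $\nu$ is regular if
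$$t_1(j)\in I_{\nu-1}\qquad\text{and}\qquad t_i(j)\in I_{\nu-1}+m\ \text{ for all }i\ge2.\tag{9}$$

Let $D=K^{\nu-1}\omega$ and $j_0=\max I_{\nu-1}$. Every lap $j$ with $j_0<j\le\nu m$ begins with
$$\eta^{\nu+2}z_i\le h(y_i)\le\eta^{\nu-1}z_i .$$
The upper bound held at lap $j_0$, or initially if $\nu=1$, and gaps never increase. For the lower bound, the index $t_i(j)-L$ precedes $I_{\nu-\lambda+1}$, and $\nu-\lambda+1<\nu$. So the factor $f_{t_i(j)-L}$ in (8) is at least $\eta^{\nu-\lambda+1}$. By (i), each outcome has probability at least $\kappa$ in all these laps.

Let $j_1=(\nu-1)m+(G+1)D$. In the $GD$ laps ending with $j_1$, each outcome is chosen at least $5D-\omega\ge4D$ times. This gives the second part of (9) for $j_1<j\le\nu m-D$.

It also gives $t_1(j)\ge\min I_{\nu-1}$ for $j>j_1$. This is trivial for $\nu=1$. For $\nu\ge2$, the regular laps of $I_{\nu-1}$ contain at least $q(m-2D)-\omega\ge L'-4D$ detours, and at least $4D$ more have followed.

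It remains to show that $t_1(j)\le j_0$. We prove this for $j_1<j\le\nu m-KD$ by induction on $j$. The laps strictly between $j_1$ and $j$ are regular by the inductive hypothesis. So the number of detours strictly between $j_0$ and $j$ is at most
$$(j_1-j_0)+q(j-j_1)+\omega\le(G+3)D+q(m-KD)<L'.$$
Thus $t_1(j)\le j_0$, and lap $j$ is regular. This range of $j$ contains $I_\nu$, which proves the claim.

*Counting steps.* Let $\alpha=\eta^{J+1}$. At the last lap of $I_J$ the start state still has gap $\eta^J>\alpha$. As $m\to\infty$, this lap is preceded by $(J-o(1))m$ laps, of which $(J-o(1))qm$ take the detour. Each lap spends $L$ steps on the common path, and each detour adds $L'$ steps. Hence
$$T_\alpha\ge(J-o(1))(\lambda+q^2)\,m^2.$$
On the other hand, $n=(1+o(1))(\lambda+q)m$ and $\ln(1/r)=\mu'/m$, while $\ln(\Delta/\alpha)=(J+\lambda+1)\ln(1/\eta)$. By the definition of $\mu$,
$$W=(1+o(1))(J+\lambda+1)(\lambda+q^2)\,m^2\,\mu/\mu'.$$
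So with probability tending to 1,
$$\frac{T_\alpha}W\ge(1-o(1))\,\frac{J}{J+\lambda+1}\cdot\frac{\mu'}\mu .$$
Fix $\epsilon>0$ with $1+\epsilon<\mu'/\mu$. None of $C$, $\tau$ and $\epsilon$ depends on $J$ or $m$. For every large $J$, and hence for arbitrarily large $\Delta/\alpha$, a large enough $m$ gives a chain on which $T_\alpha>(1+\epsilon)W$ with probability above $1/2$. □

Theorem 7 does not assume continuity. For continuous rules, its positivity assumption can be dropped.

**Corollary 8** *A continuous sampling rule keeps pace with value iteration if and only if it is BRTDP's rule.*

**Proof:** We have seen that BRTDP's rule keeps pace. Suppose a continuous rule keeps pace, and fix the number of outcomes $d$. The inputs $(p,z)$ form a connected set. Let $X$ be the subset on which the rule gives every outcome positive probability.

The set $X$ is open by continuity. It is nonempty because, by symmetry, the rule is uniform when all outcomes look alike. By Theorem 7, the rule agrees with BRTDP's on $X$, and hence on the closure of $X$. BRTDP's probabilities are positive, so $X$ is also closed. It therefore contains every input. □

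## 7. Conclusions

Sampling in proportion to probability times gap lets a planner that only follows trajectories match the convergence rate of full sweeps, with no knowledge of the horizon. Smaller powers of the gap can be exponentially worse, and no other continuous rule attains the same worst-case leading constant.

The results have three limits. The sharp constant counts forward steps and needs $\tau$ to be large in terms of the problem; reverse passes and self-loops can each cost a further factor of two in our bounds. Uniqueness is a worst-case statement about memoryless rules, so other rules may win on particular problems, and rules with memory are not covered. Finally, our bounds charge only for the states that BRTDP visits, but they do not say how few those will be.
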